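\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{block\,diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Adaptive Cooperative Tracking and Parameter Estimation over Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Wang, Zhang and Chen on the distributed estimation of a harmonic leader whose frequencies are unknown to all followers. The communication graph is directed and has a spanning tree rooted at the leader, every tone of the leader has nonzero amplitude, and the frequencies and initial data lie in given compact sets. The theorem asserts that the state and frequency estimates converge when the coupling gain is large enough. We shift the frequency error so that the graph matrix disappears from the linear part of its dynamics. One quadratic Lyapunov function then yields boundedness and exponential convergence together. The proof allows arbitrary positive node gains, so the diagonal scaling of the original design is unnecessary, and it gives an explicit gain threshold that is uniform over the compact sets. For distinct nonzero frequencies, exponential convergence of the output matrix estimates and of the tracking errors of Euler-Lagrange followers is also proved.
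\end{abstract}

\begin{IEEEkeywords}
Adaptive observer, directed graph, multi-agent system, strict Lyapunov function, uncertain leader.
\end{IEEEkeywords}

\section{Introduction}\label{Sect-Intro}

In cooperative tracking of multi-agent systems, a group of followers must reproduce the output of a leader that only some of them can observe. A common solution gives each follower an observer of the leader, driven by the estimates of its neighbors. In \cite{SuHuang}, every observer uses the system matrix of the leader. In \cite{CaiHuang}, only the children of the leader need this matrix. The leader is called uncertain when no follower has it.

For an uncertain leader generating a sum of sinusoids, Wang and Huang \cite{WangHuang19} introduced an observer that adapts its frequencies, and proved its convergence when the graph among the followers is undirected. They later treated acyclic directed graphs and an unknown output matrix \cite{WangHuang21}. Wang, Zhang and Chen \cite{WZC} extended the observer to every directed graph with a spanning tree rooted at the leader, using a large coupling gain and specially chosen node gains. Liu, Wang and Huang \cite{LiuWangHuang} subsequently handled jointly connected switching networks with a different, two-step observer. The present paper concerns the observer of \cite{WZC}, which is the closest earlier work.\footnote{Statement and equation numbers of \cite{WZC} refer to its arXiv version.}

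The main result of \cite{WZC} is the convergence of the state and frequency estimates (Theorem~1 there, made exponential in Theorem~2). Its proof has several stages. The node gains are chosen by the Fisher-Fuller theorem \cite{FisherFuller} so that the scaled graph matrix can be symmetrized. A diagonal Lyapunov matrix and three auxiliary Lyapunov functions are used to bound the estimates independently of the coupling gain and to show that they are persistently exciting. A fourth Lyapunov function, two applications of Barbalat's lemma and a parameter convergence lemma give asymptotic convergence. The exponential rate needs a further stability lemma for time-varying systems and a perturbation argument.

This paper replaces all of these stages by one change of variable and one Lyapunov function. The state and frequency estimates are driven by the same neighborhood error, so a suitable combination of their errors is, to first order, not driven by it at all. Once this combination is used as a coordinate, there is nothing to symmetrize. The contributions are the following.
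\begin{enumerate}
\item Theorems 1 and 2 of \cite{WZC} are proved together (Theorem~\ref{Thm-main}). Apart from basic facts on differential equations, the only result quoted is the solvability of the Lyapunov equation for a Hurwitz matrix.
\item The node gains may be any positive numbers, for instance all equal to one. The threshold for the coupling gain is explicit. It depends on the graph, the other gains and the compact sets, but not on how small the leader's nonzero amplitudes are.
\item Theorems 3 and 4 of \cite{WZC}, on the output matrix and on Euler-Lagrange (EL) followers, are proved under their original assumptions, with exponential convergence (Theorems~\ref{Thm-E} and~\ref{Thm-track}).
\end{enumerate}
As in \cite{WZC}, the results are semiglobal: the gain is chosen after the compact sets.

The devices used here are classical. Shifting a parameter error by a function of the state is familiar from immersion and invariance \cite{AstolfiOrtega}, and our shift is the usual choice of a slow variable in a high-gain system \cite{KKO}. It amounts to adding a cross term to the Lyapunov function, as is done for adaptive systems in \cite{Mazenc} and for second-order consensus over directed graphs in \cite{HuHong}. Choosing the gain on a fixed sublevel set is the standard semiglobal argument \cite{TeelPraly}. From \cite{WZC} we keep the splitting of the regressor into a leader part and an error part, the latter being dominated by the gain. What we add is the observation that the shift removes the asymmetry of the graph from the analysis of this observer.

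Section~\ref{Sect-preli} fixes the setting. Section~\ref{Sect-observer} analyzes the observer, and Section~\ref{Sect-controller} the controller. Section~\ref{Sect-example} discusses an example, and Section~\ref{Sect-Con} concludes.

\section{Preliminaries and problem formulation}\label{Sect-preli}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\otimes$ for the Kronecker product, $z^*$ for the conjugate transpose, and $\col(\cdot)$ for vertical stacking. The notation $X>0$ means that $X$ is symmetric and positive definite. For $x\in\R^{2l}$, let $x^{(k)}=\col(x_{2k-1},x_{2k})$. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $w\in\R^l$, define
\begin{equation}\label{Sphi}
\begin{aligned}
S(w)&=\bdiag(w_1J,\dots,w_lJ)\in\R^{2l\times 2l},\\
\phi(x)&=\bdiag\big(x^{(1)T}J,\dots,x^{(l)T}J\big)\in\R^{l\times 2l}.
\end{aligned}
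\end{equation}
Both maps are linear, and $S(w)$ is skew-symmetric.

A signal $h$ \emph{decays exponentially} if $\|h(t)\|\le\beta e^{-\gamma t}$ on $[0,\infty)$ for some $\beta,\gamma>0$. If a function $U\ge0$ of class $C^1$ satisfies $\dot U\le-\gamma U+h$ for all large $t$, where $\gamma>0$ and $h$ decays exponentially, then integration shows that $U$ decays exponentially.

\subsection{Graph theory}
The directed graph $\bar{\mathcal G}$ has the leader as node $0$ and the followers as nodes $1,\dots,N$. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i\ne j$, in which case $j$ is a neighbor of $i$, and is zero otherwise. The matrix $H=[h_{ij}]\in\R^{N\times N}$ has entries $h_{ii}=\sum_{j=0}^Na_{ij}$ and $h_{ij}=-a_{ij}$ for $j\neq i$. Thus, for any vectors $x_0,\dots,x_N$,
\begin{equation}\label{Hid}
\sum_{j=0}^Na_{ij}(x_j-x_i)=-\sum_{j=1}^Nh_{ij}(x_j-x_0).
\end{equation}

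\subsection{Matrix theory}
A real square matrix is Hurwitz if its eigenvalues have negative real parts.

\begin{lem}\label{Lm-Lyap}\cite[Theorem 4.6]{Khalil}
If $\Lambda$ is Hurwitz and $Q>0$, then $X\Lambda+\Lambda^TX=-Q$ for some $X>0$.
\end{lem}

\subsection{Problem formulation}
The setting is that of \cite{WZC}. The followers are EL systems
\begin{equation}\label{follower}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\quad i=1,\dots,N,
\end{equation}
with positions $q_i\in\R^n$, inputs $\tau_i\in\R^n$ and smooth coefficients. Two of their standard properties are needed.

\begin{prop}\label{P-M}
$M_i(q_i)>0$ for every $q_i$.
\end{prop}
\begin{prop}\label{P-skew}
$x^T(\dot M_i-2C_i)x=0$ for every $x\in\R^n$.
\end{prop}

The leader is
\begin{equation}\label{leader}
\dot v=S(\omega)v,\qquad y=Ev,
\end{equation}
where $v\in\R^m$, $m=2l$, and both $\omega\in\R^l$ and $E\in\R^{n\times m}$ are unknown. We abbreviate $S(\omega)$ to $S$. The amplitudes $\|v^{(k)}(t)\|$ are constant in time. As in all four theorems of \cite{WZC}, they are required to be nonzero:
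\begin{equation}\label{excite}
r:=\min_{1\le k\le l}\|v^{(k)}(0)\|>0.
\end{equation}

\begin{ass}\label{Ass-S}
The matrix $S$ has no repeated eigenvalue; that is, the entries of $\omega$ are nonzero and have distinct absolute values.
\end{ass}

\begin{prob}\label{Problem}
Let $\mathbb V_0\subset\R^m$ and $\mathbb W\subset\R^l$ be compact. Find a distributed control law under which the closed-loop solution is bounded and $q_i-y\to0$ for every $i$. This is required for all $q_i(0)$ and $\dot q_i(0)$, all $v(0)\in\mathbb V_0$ satisfying \eqref{excite}, and all $\omega\in\mathbb W$ satisfying Assumption~\ref{Ass-S}.
\end{prob}

\begin{ass}\label{Ass-graph}
Every follower is reachable from node $0$ by a directed path; equivalently, $\bar{\mathcal G}$ contains a spanning tree rooted at node $0$.
\end{ass}

\section{Adaptive observer design and analysis}\label{Sect-observer}

\subsection{Observer design}
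In the observer of \cite{WZC}, follower $i$ estimates $v$, $\omega$ and $E$ by
\begin{subequations}\label{obs}
\begin{align}
\dot{\hat\eta}_i&=S(\hat\omega_i)\hat\eta_i+\mu_1d_ie_{vi},\label{obs-a}\\
\dot{\hat\omega}_i&=\mu_2d_i\phi(e_{vi})\hat\eta_i,\label{obs-b}\\
\dot{\hat E}_i&=d_i\sum\nolimits_{j=0}^Na_{ij}(\hat y_j-\hat y_i)\hat\eta_i^T.\label{obs-c}
\end{align}
\end{subequations}
Here $e_{vi}=\sum_{j=0}^Na_{ij}(\hat\eta_j-\hat\eta_i)$, $\hat y_i=\hat E_i\hat\eta_i$, $\hat\eta_0=v$ and $\hat y_0=y$. The coupling gain $\mu_1$, the adaptation gain $\mu_2$ and the node gains $d_i$ are positive. Put $D=\diag(d_1,\dots,d_N)$. In \cite{WZC}, $D$ is chosen to make the eigenvalues of $DH$ real and distinct. No such condition is imposed here.

Let $\tilde\eta_i=\hat\eta_i-v$, $\tilde\omega_i=\hat\omega_i-\omega$ and $\tilde E_i=\hat E_i-E$. Dropping the index of a vector denotes stacking over the followers, as in $\tilde\eta=\col(\tilde\eta_1,\dots,\tilde\eta_N)$.

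\subsection{Some technical lemmas}
The first lemma is the standard fact that $-H$ is Hurwitz \cite[Lemma 4]{HuHong}, applied to the weights $d_ia_{ij}$. A proof is included for completeness.

\begin{lem}\label{Lm-P}
Under Assumption~\ref{Ass-graph}, for every positive diagonal $D$ there is $P_0>0$ with $P_0DH+H^TDP_0=2P_0^2$.
\end{lem}
\begin{proof}
Suppose $DHu=\lambda u$ with $u\ne0$ and $\re\lambda\le0$, and set $u_0=0$. At a node $i$ where $|u_i|$ is largest,
\[
h_{ii}|u_i|\le\Big|\Big(h_{ii}-\frac{\lambda}{d_i}\Big)u_i\Big|\le\sum_{j=0}^Na_{ij}|u_j|\le h_{ii}|u_i|.
\]
So the maximum is also attained at every neighbor of $i$. Following a path back to node $0$ gives $|u_0|>0$, a contradiction. Hence $-(DH)^T$ is Hurwitz, and Lemma~\ref{Lm-Lyap} gives $X>0$ with $DHX+XH^TD=2I$. Take $P_0=X^{-1}$.
\end{proof}

The second lemma collects identities for $\phi$ (cf.\ \cite[Proposition 1]{WangHuang19}).

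\begin{lem}\label{Lm-phi}
For $x,z\in\R^m$ and $w\in\R^l$,
\begin{subequations}
\begin{gather}
\phi(x)z=-\phi(z)x,\qquad S(w)x=-\phi^T(x)w,\label{phi-a}\\
\phi(S(w)x)=-\phi(x)S(w),\label{phi-b}\\
\phi(x)\phi^T(x)=\diag\big(\|x^{(1)}\|^2,\dots,\|x^{(l)}\|^2\big).\label{phi-c}
\end{gather}
\end{subequations}
\end{lem}
\begin{proof}
Compare the blocks in \eqref{Sphi}, using $J^T=-J$ and $J^2=-I$.
\end{proof}

\subsection{Convergence analysis of the observer}
The following theorem contains Theorems 1 and 2 of \cite{WZC}. It does not need Assumption~\ref{Ass-S}.

\begin{thm}\label{Thm-main}
Let Assumption~\ref{Ass-graph} hold. Fix compact sets $\mathbb V_0\subset\R^m$ and $\mathbb W\subset\R^l$, a positive diagonal $D$, and $\mu_2>0$. There is a number $\mu_1^*$, given in \eqref{mustar} and depending only on these data and $H$, with the following property. If $\mu_1\ge\mu_1^*$, $\omega,\hat\omega_i(0)\in\mathbb W$, $v(0),\hat\eta_i(0)\in\mathbb V_0$, and \eqref{excite} holds, then the solution of \eqref{leader}, \eqref{obs-a}, \eqref{obs-b} exists and is bounded on $[0,\infty)$, and $\tilde\eta$, $\tilde\omega$ and $\dot{\tilde\omega}$ decay exponentially.
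\end{thm}

\begin{proof}
\emph{Step 1: change of variable.} Put $A=DH\otimes I_m$, $\bar S=I_N\otimes S$, and
\[
F=I_N\otimes\phi(v),\qquad \tilde F=\bdiag\big(\phi(\tilde\eta_1),\dots,\phi(\tilde\eta_N)\big).
\]
By \eqref{Hid} and \eqref{phi-a}, the errors satisfy
\begin{subequations}\label{err}
\begin{align}
\dot{\tilde\eta}&=\bar S\tilde\eta-\mu_1A\tilde\eta-f,\qquad f:=(F+\tilde F)^T\tilde\omega,\label{err-a}\\
\dot{\tilde\omega}&=\mu_2(F+\tilde F)A\tilde\eta.\label{err-b}
\end{align}
\end{subequations}
Take $\mu_1\ge\mu_2$, let $\epsilon=\mu_2/\mu_1\le1$, and define
\begin{equation}\label{xi}
\xi=\tilde\omega+\epsilon F\tilde\eta .
\end{equation}
By \eqref{phi-b}, $\dot F=-F\bar S$. So the terms in $\bar S$ cancel in $\dot\xi$, as do the terms $\pm\mu_2FA\tilde\eta$, and
\begin{equation}\label{dxi}
\dot\xi=\mu_2\tilde FA\tilde\eta-\epsilon Ff .
\end{equation}

\emph{Step 2: Lyapunov function.} Let $P=P_0\otimes I_m$, with $P_0$ from Lemma~\ref{Lm-P}, and
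\begin{equation}\label{V}
V=\tilde\eta^TP\tilde\eta+\mu_2^{-1}\|\xi\|^2 .
\end{equation}
The matrix $P\bar S=P_0\otimes S$ is skew-symmetric, and $PA+A^TP=2P^2$. With $g=F^T\xi$, equations \eqref{err-a} and \eqref{dxi} give
\[
\dot V=-2\mu_1\|P\tilde\eta\|^2-2\tilde\eta^TPf-2\mu_1^{-1}g^Tf+2\xi^T\tilde FA\tilde\eta .
\]
Since $-2\tilde\eta^TPf\le\mu_1\|P\tilde\eta\|^2+\mu_1^{-1}\|f\|^2$ and $\|f\|^2-2g^Tf=\|f-g\|^2-\|g\|^2$,
\begin{equation}\label{dV}
\begin{aligned}
\dot V\le{}&-\mu_1\|P\tilde\eta\|^2-\mu_1^{-1}\|g\|^2\\
&+\mu_1^{-1}\|f-g\|^2+2\xi^T\tilde FA\tilde\eta,
\end{aligned}
\end{equation}
where, by \eqref{xi},
\begin{equation}\label{fg}
f-g=\tilde F^T\tilde\omega-\epsilon F^TF\tilde\eta .
\end{equation}

\emph{Step 3: choice of the gain.} Let $\rho$ exceed the norm of every point of $\mathbb V_0$ and $\mathbb W$, and let $p$ be the smallest eigenvalue of $P_0$. The constants
\[
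c=4N\rho^2\Big(\|P_0\|+\frac{(1+\rho)^2}{\mu_2}\Big),\quad
b=\sqrt{\mu_2c}+\rho\sqrt{c/p}
\]
do not depend on $\mu_1$. By \eqref{phi-c},
\[
\|F\|\le\rho,\qquad\|\tilde F\|\le\|\tilde\eta\|,\qquad\|g\|\ge r\|\xi\| .
\]
Both $\|\tilde\eta(0)\|$ and $\|\tilde\omega(0)\|$ are less than $2\sqrt N\rho$, so $V(0)<c$.

Whenever $V\le c$, \eqref{V} and \eqref{xi} give $\|\xi\|\le b$ and $\|\tilde\omega\|\le b$. By \eqref{fg}, the second line of \eqref{dV} is then at most
\[
\big(\mu_1^{-1}(b+\rho^2)^2+2b\|DH\|\big)\|\tilde\eta\|^2 .
\]
This is at most $\frac12\mu_1p^2\|\tilde\eta\|^2\le\frac12\mu_1\|P\tilde\eta\|^2$ provided that
\begin{equation}\label{mustar}
\mu_1\ge\mu_1^*:=\max\Big\{\mu_2,\ \frac{2(b+\rho^2)}{p},\ \frac{8b\|DH\|}{p^2}\Big\}.
\end{equation}
For such $\mu_1$, therefore, $V\le c$ implies
\begin{equation}\label{strict}
\dot V\le-\frac{\mu_1}{2}\|P\tilde\eta\|^2-\frac{r^2}{\mu_1}\|\xi\|^2\le-\gamma V,
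\end{equation}
where $\gamma=\min\{\mu_1p/2,\ \mu_2r^2/\mu_1\}>0$.

As $V(0)<c$, \eqref{strict} prevents $V$ from ever reaching $c$. The solution is thus bounded, exists for all $t\ge0$, and satisfies $V(t)\le ce^{-\gamma t}$. Hence $\tilde\eta$ and $\xi$ decay exponentially. So do $\tilde\omega$, by \eqref{xi}, and $\dot{\tilde\omega}$, by \eqref{err-b}.
\end{proof}

\begin{rem}
The Lyapunov function of \cite{WZC} is built so that the terms bilinear in $\tilde\eta$ and $\tilde\omega$ cancel. This needs $W>0$ with $WDH$ symmetric, and it leaves no negative term in $\tilde\omega$, so parameter convergence has to be argued separately. In \eqref{dxi}, the term $-\epsilon Ff$ damps $\xi$ directly, and it involves the leader's regressor $F$. The bilinear terms can then be dominated, and no excitation property of the estimates is needed.
\end{rem}

\begin{rem}
The proof in \cite{WZC} needs a bound on $\tilde\omega$ that is uniform in $t$ and $\mu_1$. It is drawn from identity (A.4) there, which contains an integral over $[t_0,t]$ whose integrand has only been shown to be bounded, so that step calls for further justification. Step~3 gives the uniform bound $\|\tilde\omega\|\le b$ for all $\mu_1\ge\mu_1^*$. Also, the gain threshold stated in \cite{WZC} contains the factor $r^{-2}$. Here $r$ enters the rate $\gamma$ but not \eqref{mustar}.
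\end{rem}

The next result contains Theorem 3 of \cite{WZC}. Its proof uses the known fact that a gradient law with a harmonic regressor is time-invariant in a rotating frame (cf.\ \cite{Bodson}).

\begin{thm}\label{Thm-E}
Under the hypotheses of Theorem~\ref{Thm-main}, with $\mu_1\ge\mu_1^*$, let Assumption~\ref{Ass-S} also hold. Then, for arbitrary $\hat E_i(0)$, both $\tilde E_i$ and $\dot{\hat E}_i$ decay exponentially. In particular, $\hat E_i$ and $\dot{\hat E}_i$ are bounded.
\end{thm}

\begin{proof}
By \eqref{Hid}, equation \eqref{obs-c} reads
\begin{equation}\label{dE}
\dot{\tilde E}_i=-d_i\sum\nolimits_{j=1}^Nh_{ij}\big(\tilde E_j\hat\eta_j+E\tilde\eta_j\big)\hat\eta_i^T .
\end{equation}
This system is linear, so its solution exists for all $t\ge0$. Fix $w\in\R^n$, and put $\zeta_i=e^{-St}\tilde E_i^Tw$ and $u_i=e^{-St}\hat\eta_i$. Since $e^{-St}$ is orthogonal,
\[
\dot\zeta_i=-S\zeta_i-d_i\sum\nolimits_{j=1}^Nh_{ij}\,u_i\big(u_j^T\zeta_j+w^TE\tilde\eta_j\big).
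\]
Write $v_0=v(0)$. By Theorem~\ref{Thm-main}, $u_i-v_0=e^{-St}\tilde\eta_i$ decays exponentially. Hence $\dot\zeta=(\Lambda+\Delta(t))\zeta+\pi(t)$, where $\Delta$ and $\pi$ decay exponentially and
\[
\Lambda=-I_N\otimes S-DH\otimes v_0v_0^T .
\]

We claim that $\Lambda$ is Hurwitz. Let $\Lambda z=\lambda z$ with $z=\col(z_1,\dots,z_N)\neq0$. From $P\Lambda+\Lambda^TP=-2P_0^2\otimes v_0v_0^T$ we get
\[
(\re\lambda)\,z^*Pz=-\big\|P_0\col(v_0^Tz_1,\dots,v_0^Tz_N)\big\|^2 .
\]
If $\re\lambda\ge0$, then $v_0^Tz_i=0$, and so $Sz_i=-\lambda z_i$, for every $i$. By Assumption~\ref{Ass-S}, a nonzero $z_i$ is supported on a single block $k$, where it is a multiple of $\col(1,\pm\sqrt{-1})$. As $v_0$ is real, $v_0^Tz_i=0$ forces $v_0^{(k)}=0$, contrary to \eqref{excite}. This proves the claim.

By Lemma~\ref{Lm-Lyap}, choose $X>0$ with $X\Lambda+\Lambda^TX=-3I$. Once $2\|X\Delta(t)\|\le1$,
\[
\frac{d}{dt}\,\zeta^TX\zeta\le-\|\zeta\|^2+\|X\pi\|^2 .
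\]
Thus $\zeta$ decays exponentially. Letting $w$ run through a basis shows that $\tilde E_i$ does too, and \eqref{dE} gives the same for $\dot{\hat E}_i$.
\end{proof}

\section{Distributed controller design}\label{Sect-controller}
The control law of \cite{WZC}, which follows \cite{CaiHuang} and is of Slotine-Li type \cite{SlotineLi}, is
\begin{subequations}\label{claw}
\begin{align}
\dot q_{ri}&=\hat E_iS(\hat\omega_i)\hat\eta_i-\alpha(q_i-\hat y_i),\qquad s_i=\dot q_i-\dot q_{ri},\\
\tau_i&=-K_is_i+M_i\ddot q_{ri}+C_i\dot q_{ri}+G_i,
\end{align}
\end{subequations}
with $\alpha>0$ and $K_i>0$. Follower $i$ can compute $\ddot q_{ri}$ from $\dot q_i$ and \eqref{obs}. The last result contains Theorem 4 of \cite{WZC}.

\begin{thm}\label{Thm-track}
Under the hypotheses of Theorem~\ref{Thm-E}, and for arbitrary $q_i(0)$ and $\dot q_i(0)$, the solution of \eqref{follower}, \eqref{leader}, \eqref{obs}, \eqref{claw} exists and is bounded on $[0,\infty)$, and $q_i-y$ and $\dot q_i-\dot y$ decay exponentially. Hence \eqref{obs} and \eqref{claw} solve Problem~\ref{Problem}.
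\end{thm}

\begin{proof}
With $\tilde q_i=q_i-y$, the closed loop is
\begin{equation}\label{loop}
M_i\dot s_i=-(C_i+K_i)s_i,\qquad\dot{\tilde q}_i=-\alpha\tilde q_i+s_i+\delta_i,
\end{equation}
where $\delta_i=\hat E_iS(\hat\omega_i)\hat\eta_i-ESv+\alpha(\hat y_i-y)$ decays exponentially by Theorems~\ref{Thm-main} and~\ref{Thm-E}. Let $k_i$ be the smallest eigenvalue of $K_i$, and
\[
U_i=s_i^TM_i(q_i)s_i+\tfrac12\alpha k_i\|\tilde q_i\|^2 .
\]
Use Property~\ref{P-skew}, and apply $\alpha\tilde q_i^Tx\le\frac14\alpha^2\|\tilde q_i\|^2+\|x\|^2$ to $x=s_i$ and to $x=\delta_i$. This gives
\begin{equation}\label{dU}
\dot U_i\le-k_i\|s_i\|^2-\tfrac12\alpha^2k_i\|\tilde q_i\|^2+k_i\|\delta_i\|^2 .
\end{equation}
Since $\|\delta_i\|^2$ is integrable, $U_i$ is bounded, and so $q_i$ stays in a compact set. On this set, by Property~\ref{P-M}, the eigenvalues of $M_i$ lie between two positive constants. Thus $s_i$ and $\dot q_i$ are bounded, and the solution exists for all $t\ge0$. Moreover, \eqref{dU} yields $\dot U_i\le-\gamma_iU_i+k_i\|\delta_i\|^2$ for some $\gamma_i>0$. Therefore $s_i$ and $\tilde q_i$ decay exponentially, and so does $\dot{\tilde q}_i$ by \eqref{loop}.
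\end{proof}

\section{Illustrative example}\label{Sect-example}
The network simulated in \cite{WZC} has
\[
H=\begin{bmatrix}2&0&0&-1\\-1&2&-1&0\\0&-1&1&0\\0&-1&-1&2\end{bmatrix}.
\]
With $u=2-\lambda$, one finds $\det(H-\lambda I)=u(u^3-u^2-u-1)$. The cubic has discriminant $-44$, so $H$ has a nonreal eigenvalue $\lambda_0$. Consequently no $W>0$ makes $WH$ symmetric, and the analysis of \cite{WZC}, which takes $D=\diag(1,2,3,4)$, does not cover $D=I$. Theorems~\ref{Thm-main}--\ref{Thm-track} do.

For $D=I$, some lower bound on $\mu_1$ is necessary for stability. Take $l=1$ and $v(0)=\col(r,0)$. In the coordinates $x_i=e^{-St}\tilde\eta_i$, system \eqref{err} is time-invariant. If $z\in\R^N$ collects the second components of the $x_i$, the linearization at the origin contains the subsystem
\[
\dot z=-\mu_1Hz-r\tilde\omega,\qquad\dot{\tilde\omega}=\mu_2rHz .
\]
Its eigenvalues include the roots of $\sigma^2+\mu_1\lambda_0\sigma+\mu_2r^2\lambda_0=0$. At $\mu_1=0$ these roots are opposite and not purely imaginary, so one has positive real part. By continuity, the origin is unstable for all sufficiently small $\mu_1>0$.

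\section{Conclusion}\label{Sect-Con}
For directed graphs with a spanning tree rooted at the leader, and leaders whose tones all have nonzero amplitude, the semiglobal exponential convergence of the state and frequency estimates of \cite{WZC} follows from the shift \eqref{xi} and the Lyapunov function \eqref{V}. The graph enters only through the fact that $-DH$ is Hurwitz, so the node gains are arbitrary. When the frequencies are distinct and nonzero, the output matrix errors and the tracking errors of EL followers also decay exponentially. The threshold \eqref{mustar} is sufficient and has not been optimized.

\end{document}
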